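# The Exact Local Minimax Power of Two-sample Tests of Community Memberships in Assortative Weighted Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent networks on the same $n$ nodes follow weighted stochastic block models with a fixed number $K$ of communities, and one asks whether their memberships agree. We study the regime where the Rényi divergences between the weight distributions are of order $1/n$. The block matrices are assortative, need not be proportional, and are specified only up to $o(1)$. Edge likelihood ratios have a known shape and tend uniformly to one, which for unweighted graphs means diverging degrees. For almost every signal strength, we prove that the minimax asymptotic power at level $\alpha$ against $\ell\sqrt n$ changed nodes is $\Phi(\kappa\ell-z_\alpha)$. Here $\kappa^2$ is the efficient information of an explicit Gaussian mixture. A cross-fitted statistic comes arbitrarily close to this power. For degrees of larger order than $\log n$, it can be computed in polynomial time in two cases: two symmetric communities whenever $\kappa>0$, and any $K$ once the signal exceeds a constant.

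*Keywords:* Cavity method, efficient score, Gaussian mixture, minimax testing, networks, Rényi divergence.

## 1. Introduction

Community structures are often compared across networks, for instance between gene networks under two conditions. Li and Li (2018) cast this comparison as a two-sample test for weighted stochastic block models (SBMs). Their statistic is a Procrustes distance between leading singular subspaces. Their analysis assumes dense graphs, proportional mean matrices, and a Rényi divergence of order at least $\log n/n$ between the intra-block and inter-block distributions. They asked what happens when these distributions are close. They also named proportionality and the case $K>2$ as difficulties.

Other work has determined rates. For two balanced communities, Gangrade et al. (2018) showed that $n^{1/2+\epsilon}$ changes can be detected at a large constant signal-to-noise ratio, while $n^{1/2-\epsilon}$ changes require a logarithmic one. They left exact constants and $K>2$ open. Brahma, Agterberg and Chen (2026) removed proportionality and obtained the optimal subspace separation rate for strong signals and degrees above $\sqrt n$. Jin et al. (2024) test equality of the entire mean matrices. Gao and Ma (2019) and Kotekal (2021) found detection exponents for related problems with independent observations.

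Efficiency theory for SBMs has been developed when the labels can be recovered (Bickel et al., 2013). At constant signal-to-noise ratio they cannot. There the optimal estimation error is described by a Gaussian channel for a single node (Deshpande, Abbe and Montanari, 2017; Lelarge and Miolane, 2019; Mayya and Reeves, 2019), which also underlies empirical Bayes methods (Zhong, Su and Fan, 2022). That description is a law of large numbers. Testing $\sqrt n$ changes is a question about fluctuations, where the dependence between nodes and the errors in the estimated labels enter at leading order. Likelihood ratio limits such as that of El Alaoui, Krzakala and Jordan (2020) concern a pure noise null, whereas both hypotheses here contain communities.

This paper determines the optimal local power itself, for every $K$, all assortative block matrices and almost every signal strength, under Assumptions 1 and 2 below. When the block matrices are nuisance parameters, the two networks give exactly the power of $n$ independent draws from a Gaussian mixture with unknown means and weights. For two symmetric communities this power is nontrivial precisely when the two Rényi divergences, multiplied by $n$, have limits summing to more than one. This can happen with both networks below the Kesten–Stigum threshold.

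The upper bound interpolates between the networks and the mixture. The path comes from free energy calculations (Guerra, 2003; Barbier and Macris, 2019). Here it is applied to a divergence between two planted models, with an error $o(1)$ in place of $o(n)$, by means of the cavity method (Talagrand, 2011). The test combines orthogonal scores and cross-fitting (Chernozhukov et al., 2018) with a tree expansion of the kind used for message passing (Bayati, Lelarge and Montanari, 2015).

Section 2 gives the model and Section 3 the limiting mixture. Section 4 presents the testing problem and the statistic. Section 5 states the main results, and Section 6 discusses their scope. Proofs are in the appendices.

## 2. Weighted SBM with close edge distributions

### 2.1 Weighted SBM

Fix $K\ge2$. Network $v\in\{1,2\}$ has memberships $z^{(v)}\in[K]^n$, treated as parameters. Let $\mathcal Q_v$ be a baseline weight distribution and $g_v$ a function of the weight. Both are known and may depend on $n$.

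**Assumption 1 (Edge distributions).** The weights $W^{(v)}_{ij}$, $i<j$, $v=1,2$, are independent with laws
$$\big\{1+n^{-1/2}B_{v,n}(z^{(v)}_i,z^{(v)}_j)\,g_v\big\}\,d\mathcal Q_v,$$
where $B_{v,n}$ is symmetric, $\int g_v\,d\mathcal Q_v=0$, $\int g_v^2\,d\mathcal Q_v=1$ and $\|g_v\|_\infty=o(\sqrt n)$.

**Assumption 2 (Region of interest).** The matrices $B_{v,n}$ converge to positive definite matrices $B_v$. The label frequencies of $z^{(1)}$ converge to a vector $\pi$ with positive entries.

Write $\theta=(\pi,B_1,B_2)$ and $\theta_c=(\pi,cB_1,cB_2)$. No rate of convergence is assumed. By *assortative* we mean that $B_1,B_2$ are positive definite. The transformed weights $Y^{(v)}_{ij}=g_v(W^{(v)}_{ij})$ have mean $n^{-1/2}B_{v,n}(z_i^{(v)},z_j^{(v)})$ and variance $1+o(1)$.

### 2.2 Examples

An unweighted SBM with edge probabilities $q_n+\sqrt{q_n(1-q_n)/n}\,B_{v,n}(a,b)$ satisfies Assumption 1 whenever $nq_n(1-q_n)\to\infty$. The two networks may have different densities.

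The homogeneous weighted SBM has an intra-block law $\mathcal P_v$ and an inter-block law $\mathcal Q_v$. Suppose that $d\mathcal P_v/d\mathcal Q_v\to1$ uniformly, and that the Rényi divergence of order $1/2$ satisfies
$$n\,I_{1/2}(\mathcal P_v\|\mathcal Q_v)\to\lambda_v\in(0,\infty).\tag{2.1}$$
Taking $g_v$ proportional to $d\mathcal P_v/d\mathcal Q_v-1$ gives $B_v=2\sqrt{\lambda_v}\,I_K$. Sets of weights of probability $o(n^{-2})$ may be discarded, so Gaussian weights are included.

## 3. The limiting Gaussian mixture

Let $\mathcal B$ be the space of block-diagonal matrices with two $K\times K$ blocks, and $\mathcal B_+$ its positive semidefinite cone. Write $[M]$ for the block-diagonal part of a $2K\times2K$ matrix $M$. A node with labels $a$ and $b$ in the two networks has position
$$p_{ab}=(B_1^{1/2}e_a,\;B_2^{1/2}e_b)\in\mathbb R^{2K},\qquad p_a=p_{aa}.$$

Let $x\sim\Pi=\sum_a\pi_a\delta_{p_a}$, and let $\zeta$ be an independent standard normal vector. For $\Gamma\in\mathcal B_+$, observe $h=\Gamma x+\Gamma^{1/2}\zeta$. Let $m(h)$ and $\mathsf C(h)$ be the posterior mean and covariance of $x$, and define
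$$\Psi(\Gamma)=E\log\sum_a\pi_ae^{\langle h,p_a\rangle-p_a^T\Gamma p_a/2},\qquad \mathsf S(\Gamma)=[E\,mm^T],\qquad \mathcal L_\Gamma(X)=[E\,\mathsf CX\mathsf C],\quad X\in\mathcal B.$$

**Definition 3.1.** The parameter $\theta$ is *regular* if $\Psi(\Gamma)-\frac14\operatorname{tr}\Gamma^2$ has a unique maximizer $\Omega$ in $\mathcal B_+$, and either $\Omega$ is singular or $\|\mathcal L_\Omega\|<1$.

The last inequality says that the maximum is nondegenerate.

**Definition 3.2.** Let $\varphi_{ab}$ be the density of $N(\Omega^{1/2}p_{ab},I_{2K})$, and put $\bar\varphi=\sum_a\pi_a\varphi_{aa}$. Let $\mathcal N$ be the span of the functions $\varphi_{aa}/\bar\varphi$ and the coordinates of $\nabla\varphi_{aa}/\bar\varphi$. Set
$$\kappa=\operatorname{dist}_{L^2(\bar\varphi)}\Big(\operatorname{conv}\{\varphi_{ab}/\bar\varphi:a\ne b\},\ \mathcal N\Big).$$

Thus $\kappa^2$ is the efficient information for the proportion of changed nodes in the mixture $\bar\varphi$, with unknown means and weights, under the least favorable pattern of changes.

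**Lemma 1.** (a) For every $\theta$, the parameter $\theta_c$ is regular for Lebesgue-almost every $c>0$.

(b) For regular $\theta$, $\kappa>0$ if and only if $\Omega$ is nonsingular.

Let $G$ be the finite group of orthogonal matrices in $\mathcal B$ that preserve $\Pi$. It represents the label permutations that preserve $\theta$. By uniqueness, its elements commute with $\Omega$.

## 4. Two-sample hypothesis test of community memberships

### 4.1 The testing problem

Let $d_n=\#\{i:z^{(1)}_i\neq z^{(2)}_i\}$, with the communities of the second network named so as to minimize this number. Among sequences satisfying Assumptions 1 and 2 with limit $\theta$, we test
$$H_0:d_n=0\qquad\text{versus}\qquad H_\ell:d_n/\sqrt n\to\ell.$$
A sequence of possibly randomized tests $\phi_n$ has *level* $\alpha$ if $\limsup E\phi_n\le\alpha$ along every sequence in $H_0$. The tests may use $\theta$, but not $B_{v,n}$. The local minimax power is
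$$\operatorname{Pow}(\theta,\ell,\alpha)=\sup_{(\phi_n)\text{ of level }\alpha}\ \inf_{H_\ell}\ \liminf_{n\to\infty}E\phi_n.$$

### 4.2 Two-sample test statistic

Let $\theta$ be regular with $\Omega$ nonsingular, and use $\Gamma=\Omega$ in $h$ and $m$. Write
$$Y_{ij}=\operatorname{diag}(Y^{(1)}_{ij}I_K,\,Y^{(2)}_{ij}I_K),\qquad R(w,w')=\frac1n\sum_i[w_iw_i'^T].$$

**Lemma 2 (Pilot).** Put $x_i=p_{z_i^{(1)}}$. For every $\varepsilon>0$ there is an estimator $w$ with bounded entries such that, whenever $d_n=o(n)$, with probability tending to one
$$|R(w,w)-\Omega|\le\varepsilon,\qquad \min_{U\in G}|R(w,x)-U\Omega|\le\varepsilon.$$

*Step 1: refinement.* Fix integers $k\ll M$. Set aside $\lfloor\sqrt n\rfloor$ random anchor nodes, and split the other nodes randomly into $M$ equal cells. For each set $I$ of $k$ cells, let $w^I$ be the pilot computed from the remaining cells, extended by zero. Bring these pilots to a common labelling using the anchors (Appendix D.3). For $|I|<k$ and $i$ in a cell $l\notin I$, define
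$$w^I_i=m\Big(n^{-1/2}\sum_jY_{ij}\,w_j^{I\cup\{l\}}\Big),\tag{4.1}$$
again extended by zero. The refined estimator is $\hat w=w^\emptyset$.

*Step 2: cross-fitted moments.* Split all nodes randomly into $J$ equal folds $V_1,\dots,V_J$. The networks outside $V_j$ have $N\sim(1-1/J)n$ nodes and limit parameter $\theta_{\sqrt{1-1/J}}$. Apply Step 1 to them, with this parameter, to get $\hat w^{(j)}$. For $i\in V_j$ put $y_{il}=N^{-1/2}Y_{il}\hat w^{(j)}_l$. For a polynomial $H$ on $\mathbb R^{2K}$ put
$$\widehat H(i)=\sum_{d\ge0}\frac1{d!}\sum_{\substack{l_1,\dots,l_d\notin V_j\\ \text{distinct}}}\nabla^dH(0)[y_{il_1},\dots,y_{il_d}].$$

*Step 3: orthogonal score.* Call a $G$-invariant polynomial $\psi$ *admissible* if $E\psi(h)^2=1$ and
$$F(\nu)=E\psi(\nu+\Omega^{1/2}\zeta)$$
vanishes, with its gradient, at $\Omega p_1,\dots,\Omega p_K$.

Fix a $G$-invariant space $\mathcal H$ of polynomials in which values and gradients at these points can be interpolated uniquely. Among polynomials of a large fixed degree, an invariant complement of the kernel of interpolation will do. For $\nu=(\nu_a)$ near $(\Omega p_a)$, let $F_\nu$ be $F$ minus its interpolant in $\mathcal H$ at the points $\nu_a$.

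In a small fixed $G$-invariant neighborhood of $(\pi_a,\Omega p_a)_a$, solve
$$\sum_a\hat\pi_aH(\hat\nu^{(j)}_a)=|V_j|^{-1}\sum_{i\in V_j}\widehat H(i),\qquad H\in\mathcal H.\tag{4.2}$$
The statistic, set to zero if some solution is missing, is
$$T_n=n^{-1/2}\sum_{j=1}^J\sum_{i\in V_j}\widehat{F_{\hat\nu^{(j)}}}(i).\tag{4.3}$$

## 5. Asymptotic distribution and minimax power

Assumptions 1 and 2 are in force throughout. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 5.1 Asymptotic distribution of the statistic

**Theorem 3.** Let $\theta$ be regular with $\Omega$ nonsingular, and let $\psi$ be admissible. Put
$$\delta_n=n^{-1/2}\sum_{i:\,z_i^{(1)}\ne z_i^{(2)}}F\big(\Omega p_{z_i^{(1)}z_i^{(2)}}\big).$$
For all $\varepsilon,\ell_0>0$, the tuning constants can be fixed so that
$$\limsup_n\ \sup_u\big|P(T_n-\delta_n\le u)-\Phi(u)\big|\le\varepsilon$$
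whenever $d_n\le\ell_0\sqrt n$. Moreover, $\psi$ can be chosen so that $\delta_n\ge(\kappa-\varepsilon)d_n/\sqrt n$.

### 5.2 Minimax power

The main result is that no test can do better.

**Theorem 4.** For every regular $\theta$, every $\ell>0$ and every $\alpha\in(0,1)$,
$$\operatorname{Pow}(\theta,\ell,\alpha)=\Phi(\kappa\ell-z_\alpha).$$

The upper bound uses only null sequences with $B_{v,n}=B_v+O(n^{-1/2})$. Knowing the block matrices to that order therefore gives no gain over knowing them up to $o(1)$.

### 5.3 Two communities and computation

**Corollary 5.** Let $K=2$, $\pi=(\frac12,\frac12)$ and $B_v=2\sqrt{\lambda_v}I_2$, as in (2.1). Put $\lambda=\lambda_1+\lambda_2$, and let $q$ be the largest solution of $q=E\tanh(\lambda q+\sqrt{\lambda q}\,\zeta)$. Then $\theta$ is regular, and $\kappa>0$ if and only if $\lambda>1$. With independent $u_v\sim N(\lambda_vq,\lambda_vq)$,
$$\kappa^2=\min_{c_1,c_2}E\Big[\frac{\cosh(u_1-u_2)}{\cosh(u_1+u_2)}-1-\sum_vc_v\{u_v\tanh(u_1+u_2)-\lambda_vq\}\Big]^2.$$
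If $\lambda_1=\lambda_2>\frac12$, then with $\gamma=\lambda q$ and $u\sim N(\gamma,\gamma)$,
$$\kappa^2=\frac{(1-q)(1+e^{2\gamma})}2-1-\frac{\gamma^2\{E\tanh^2(\sqrt\gamma\,\zeta)\}^2}{\operatorname{Var}(u\tanh u)}.\tag{5.1}$$

In (5.1), $\log\kappa\sim3\lambda/4$ as $\lambda\to\infty$. The analogue of a Frobenius subspace statistic is the quadratic choice $\psi\propto(u_1-u_2)^2-\gamma$, whose slope is only $\gamma/\sqrt2$. For the same power, it needs more changed nodes by a factor exponential in $\lambda$.

**Theorem 6.** Suppose that $\|g_v\|_\infty=o(\sqrt{n/\log n})$. For fixed tuning constants, the statistic of Theorem 3 can be computed in polynomial time in each of the following cases:

(a) the setting of Corollary 5, for every $\lambda>1$;

(b) the parameter $\theta_c$, for any $\theta$ and all $c\ge c_0(\theta)$. These parameters are regular and have $\kappa>0$.

## 6. Discussions

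Theorem 4 settles the local testing problem for close edge distributions without proportionality, homogeneity or equal community sizes. Its formulation is local in the usual sense. The statistic is tuned at $\theta$ and uses $g_v$, and we make no claim about it when $d_n/\sqrt n\to\infty$. The general pilot of Lemma 2 takes exponential time. We have not studied finite-sample behavior.

Bounded degrees, which Gangrade et al. (2018) allow, are excluded by Assumption 1. Indefinite block matrices and the exceptional signal strengths of Lemma 1 also remain open.

## Appendix A. Notations and standard facts

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms. An event is *rare* if its probability is exponentially small in $n$. The two halves of $x_i\in\mathbb R^{2K}$ are $x_{i1},x_{i2}$.

**(A1)** We have $\nabla m=\mathsf C$, $\nabla\Psi=\mathsf S/2$ and $\nabla\mathsf S=\mathcal L_\Gamma$ (Payaró and Palomar, 2009). The function $\Psi$ is Lipschitz and $C^1$ on $\mathcal B_+$, and smooth in its interior.

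**(A2)** The map $\mathcal L_\Gamma$ is self-adjoint and completely positive. By the Perron–Frobenius theorem, its norm is an eigenvalue with an eigenvector in $\mathcal B_+$.

**(A3)** For $\delta\ge0$ and $t>0$, any maximizer of $\Psi(\Gamma)-|\Gamma-\delta I|^2/(4t)$ over $\mathcal B_+$ satisfies $\Gamma=\delta I+t\mathsf S(\Gamma)$. Otherwise, moving toward the right-hand side would increase the function. In particular $\Omega=\mathsf S(\Omega)$.

**(A4)** If the points $\Gamma p_a$ are distinct, then $\mathsf S(\Gamma)\succ0$. Indeed, if a vector is orthogonal to one half of $m(h)$ almost surely, linear independence of exponentials makes it orthogonal to that half of every $p_a$.

**(A5)** Consider two priors, with data laws $P,P'$, likelihood ratio $L=dP'/dP$ and posteriors $\mu,\mu'$. Add an observation $dy=S(x)\,ds+dB_s$, where $S$ is bounded and $B_s$ is a Brownian motion. The filtering equations and Itô's formula give
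$$\partial_sEf(L)=\tfrac12E'\big[Lf''(L)\,|\mu'(S)-\mu(S)|^2\big].$$
Take $S(x)=x$. Let $\mathbf m,\mathbf m'$ and $\mathsf V,\mathsf V'$ be the posterior means and covariances, and put $\Delta=\mathbf m'-\mathbf m$. Under $P'$ we have $d\Delta=(\mathsf V'-\mathsf V)\,dB'_s-\mathsf V\Delta\,ds$, with $B'$ the innovation process. Hence
$$\partial_s\mathrm{KL}(P'\|P)=\tfrac12E'|\Delta|^2,\qquad \partial_sE'|\mathbf m'|^2=E'|\mathsf V'|^2,$$
$$\partial_sE'|\Delta|^2=E'|\mathsf V'-\mathsf V|^2-2E'\Delta^T\mathsf V\Delta.$$

## Appendix B. Concentration of overlaps and proof of Lemma 1

In the Gaussian experiment $\mathcal E(t,\Gamma)$, the positions $x_1,\dots,x_n$ are i.i.d. One observes $\sqrt{t/n}\,\langle x_{iv},x_{jv}\rangle$ for $i<j$, $v=1,2$, and $\Gamma^{1/2}x_i$ for each $i$, all with independent standard normal noise. Put
$$\mathcal F_{t,\Gamma}(Q)=\Psi(\Gamma+tQ)-t|Q|^2/4,\qquad Q\in\mathcal B_+.$$

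Part (a) below is the known replica formula. The proof adapts the argument of El Alaoui and Krzakala (2018) to matrix overlaps.

**Lemma 7.** Under the prior $\Pi$, let $x^0$ be the true vector, $x^1$ a posterior draw, and $Z$ the likelihood ratio against pure noise. Fix $\eta>0$.

(a) $n^{-1}E\log Z\to\max\mathcal F_{t,\Gamma}$.

(b) Let $\Gamma\succ0$. If $t>0$, suppose $\mathcal F_{t,\Gamma}$ has a unique maximizer $Q_*$. If $t=0$, put $Q_*=\mathsf S(\Gamma)$. Then $|R(x^1,x^0)-Q_*|>\eta$ is rare, uniformly over a neighborhood of $(t,\Gamma)$ and of the atoms and weights of $\Pi$.

(c) If $(t,\Gamma)=(1,0)$ and $\Omega$ is unique and nonsingular, then $\operatorname{dist}(R(x^1,x^0),\Omega G)>\eta$ is rare.

*Proof.* Along $s\mapsto\mathcal E(s,\Gamma+(t-s)Q)$, the derivative of $n^{-1}E\log Z$ is
$$\tfrac14E|R(x^1,x^0)|^2-\tfrac12E\langle Q,R(x^1,x^0)\rangle+O(1/n)\ \ge\ -\tfrac14|Q|^2-O(1/n).$$
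This gives the lower bound in (a).

For the upper bound, fix $x^0$ and a matrix $R_0=QU$, with $Q\in\mathcal B_+$ and $U\in\mathcal B$ orthogonal. Let $Z_0$ be the part of $Z$ coming from $\{x:|R(x,x^0)-R_0|\le\epsilon\}$. The edge part of the log-likelihood is
$$X(x)-\tfrac12\operatorname{Var}X(x)+\tfrac{tn}2|R(x,x^0)|^2+O(1),$$
where $X$ is a centered Gaussian process with covariance $\frac{tn}2|R(x,x')|^2+O(1)$.

Interpolate $X$ with a process of covariance $tn\langle Q,R(x,x')\rangle$, always subtracting half the variance. By Gaussian integration by parts, the derivative of $E\log Z_0$ toward $X$ is an average of $\frac{tn}2\langle Q,R\rangle-\frac{tn}4|R|^2+O(1)$. This is at most $\frac{tn}4|Q|^2+O(1)$.

Next replace $|R(x,x^0)|^2$ by $2\langle R_0,R(x,x^0)\rangle-|Q|^2+\epsilon^2$, and drop the constraint. The integral now factorizes over nodes. Define the stacked matrices
$$M=(\Gamma^{1/2};\sqrt t\,Q^{1/2}),\qquad M'=(\Gamma^{1/2};\sqrt t\,Q^{1/2}U).$$
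Each factor is the density of $Mx+\zeta$ relative to pure noise, evaluated at $M'x_i^0+\zeta_i$. So, outside a rare set of $x^0$,
$$n^{-1}E[\log Z_0\mid x^0]\le\mathcal F_{t,\Gamma}(U^TQU)-\mathrm{KL}(M'x+\zeta\,\|\,Mx+\zeta)+O(\epsilon).\tag{B.1}$$
Deviations of order $n$ are rare for $\log Z_0$ given $x^0$, by Gaussian concentration. They are rare for $\log Z$ too, using in addition bounded differences in $x^0$. A finite cover by sets of the above form proves (a).

For $t>0$, the same cover confines the overlap to a neighborhood of those $QU$ for which $U^TQU$ is a maximizer and $M'x$ has the law of $Mx$.

- If $\Gamma\succ0$, the first component determines $x$. Thus $Q^{1/2}Up_a=Q^{1/2}p_a$ for all $a$, and $QU=U^TQU=Q_*$.
- In (c), $Q$ is nonsingular. Thus $U\in G$ and $Q=\Omega$.

For $t=0$, the pairs $(x^1_i,x^0_i)$ are i.i.d., and Hoeffding's inequality applies.

For uniformity, couple nearby experiments through their labels and noise. Outside a rare event, all noise matrices have operator norm $O(\sqrt n)$. A small change of parameters then changes every log-likelihood and log-prior probability by at most $\epsilon n$, which preserves the exponential bound. ∎

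**Proof of Lemma 1.** (a) The function $\chi(r)=\max_\Gamma\{\Psi(\Gamma)-r|\Gamma|^2/4\}$ is convex, and its maximizers at $r=c^{-2}$ are $c$ times those for $\theta_c$. It is twice differentiable almost everywhere. Fix such a point, and rescale so that it is $r=1$. Differentiability forces all maximizers to have the same norm.

The gradient of $E\log Z$ in $\Gamma$ is $\frac12\sum_i[E\,\mathbf m_i\mathbf m_i^T]$. It increases with $\Gamma$ in the semidefinite order, by conditional Jensen. By Lemma 7(a), $X\mapsto\max\mathcal F_{1,X}-\max\mathcal F_{1,0}$ is therefore superadditive on $\mathcal B_+$. So is its directional derivative at zero, which is $\frac12\max_\Omega\langle\Omega,X\rangle$ with $\Omega$ ranging over maximizers. Apply this to $X$ and $I-X$ for $0\preceq X\preceq I$. It shows that a maximizer of largest trace dominates all others. Equality of norms then gives uniqueness.

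If $\Omega\succ0$, maximality gives $\|\mathcal L_\Omega\|\le1$. In case of equality, take $0\ne X\in\mathcal B_+$ with $\mathcal L_\Omega X=X$. The trial point $\Omega+CsX$ gives
$$\chi(1-s)\ge\chi(1)+s|\Omega|^2/4+Cs^2\langle\Omega,X\rangle/2+O(s^3).$$
Since $C$ is arbitrary, this contradicts twice differentiability.

(b) If $\Omega$ is singular, (A3) and (A4) give $\Omega p_a=\Omega p_b$ for some $a\ne b$. Then $\varphi_{ab}=\varphi_{aa}$ and $\kappa=0$. Otherwise the $K^2$ centers are distinct. The corresponding densities and their derivatives are linearly independent, so $\kappa>0$. ∎

## Appendix C. Proof of the upper bound in Theorem 4

### C.1 Least favorable priors

Fix $\delta>0$, and let $\Gamma_*$ maximize $\Psi(\Gamma)-|\Gamma-\delta I|^2/(4+12\delta)$. Then
$$\Gamma_*=\delta I+(1+3\delta)\mathsf S(\Gamma_*),$$
and $\Gamma_*\to\Omega$ as $\delta\to0$. Let $(\omega_{ab})_{a\ne b}$ be convex weights attaining $\kappa$. Draw positions independently from one of
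$$\Pi_n=\sum_a\Big(\pi_a+\frac{\dot\pi_a}{\sqrt n}\Big)\delta_{p_a+\dot p_a/\sqrt n},\qquad \Pi'_n=\Big(1-\frac\ell{\sqrt n}\Big)\Pi+\frac\ell{\sqrt n}\sum_{a\ne b}\omega_{ab}\delta_{p_{ab}}.$$
Use $\langle x_{iv},x_{jv}\rangle$ as the block matrix entry. Call the resulting laws $P$ and $P'$.

As a functional on smooth functions, $\sqrt n(\Pi_n'-\Pi_n)$ converges to a finite combination $\dot\Pi$ of values and first derivatives. Its score in the single-node channel is
$$s_\Gamma(h)=\dot\Pi(e^{\langle h,x\rangle-x^T\Gamma x/2})\big/\Pi(e^{\langle h,x\rangle-x^T\Gamma x/2}).$$
Choose $(\dot\pi,\dot p)$ so that $s_{\Gamma_*}$ is $\ell$ times the residual of $\sum\omega_{ab}\varphi_{ab}/\bar\varphi$ after projection on $\mathcal N$. Here Definition 3.2 is read with $\Gamma_*$ in place of $\Omega$, in the variable $\Gamma_*^{-1/2}h$. The residual has mean zero, so $\sum\dot\pi_a=0$.

Put $\sigma^2=Es_{\Gamma_*}^2$. An infimum of continuous functions is upper semicontinuous, so $\limsup_{\delta\to0}\sigma\le\kappa\ell$. Orthogonality to the location scores says $E[\nabla s_{\Gamma_*}\mid x]=0$. Therefore
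$$b(\Gamma):=[E\,m\,\nabla s_\Gamma^T]=[E\,x\,\nabla s_\Gamma^T]\quad\text{vanishes at }\Gamma_*.\tag{C.1}$$

**Lemma 8.** Let $L_n=dP'/dP$ for the two networks. For $f(L)=(L^k+u^k)^{1/k}$ with $k\ge2$ and $u>0$,
$$\limsup_nEf(L_n)\le Ef(L_\infty),\qquad L_\infty=e^{\sigma\zeta-\sigma^2/2}.$$

This implies the upper bound. A test of level $\alpha$ has $\limsup E\phi_n\le\alpha$ under $P$, and
$$E'\phi_n\le uE\phi_n+E(L_n-u)_+\le uE\phi_n+Ef(L_n)-u.$$
Let $n\to\infty$, then $k\to\infty$, and minimize over $u$. The Neyman–Pearson lemma gives $\limsup E'\phi_n\le\Phi(\sigma-z_\alpha)$. Under $P'$ the label frequencies tend to $\pi$ and $d_n/\sqrt n\to\ell$ in probability. So some deterministic sequence in $H_\ell$ obeys the same bound. Finally let $\delta\to0$.

The rest of this appendix proves Lemma 8. We use that $Lf''(L)$ is bounded and that $\log f''$ is Lipschitz in $\log L$.

### C.2 Reduction to Gaussian weights

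Put $t_0=1+\delta$, and let $\mathcal D(t,\Gamma)=Ef(L)$ in $\mathcal E(t,\Gamma)$ for these two priors. Replace the weights one at a time by Gaussian observations of strength $t_0$, as in comparisons of less noisy channels (Polyanskiy and Wu, 2020).

Consider one edge. Let $L$ be the likelihood ratio of the other observations, and $\beta$ the difference of the two posterior means of $\langle x_{iv},x_{jv}\rangle$. Observing the edge multiplies $L$ by a variable $r$ of conditional mean one.

For a weighted edge, $r\to1$ uniformly and $E(r-1)^2=(1+o(1))\beta^2/n$. So $f$ increases on average by $(1+o(1))L^2f''(L)\beta^2/(2n)$.

For a Gaussian observation $y$, we have $E(r-1)y=\sqrt{t_0/n}\,\beta$. Also $r\to1$ uniformly on $|y|\le n^{1/4}$, and the complement contributes $O(e^{-\sqrt n/3})$ to this expectation. By Cauchy–Schwarz and convexity, the increase is at least
$$L^2f''(L)\big\{(t_0-o(1))\beta^2/(2n)-O(e^{-\sqrt n/3})\big\}.$$
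Since $t_0>1$, summing over edges gives
$$Ef(L_n)\le\mathcal D(t_0,0)+o(1).\tag{C.2}$$

### C.3 The path and a priori bounds

For $\Gamma_0$ in a small ball $\mathcal U$ around $\Gamma_*$, and $\Gamma_0+X\in\mathcal B_+$,
$$\Psi(\Gamma_0+X)-\Psi(\Gamma_0)-\tfrac12\langle\mathsf S(\Gamma_0),X\rangle\le|X|^2/(4+8\delta).\tag{C.3}$$
At $\Gamma_*$ this holds with $4+12\delta$, by maximality. It extends by continuity of the Hessian for small $X$, by the Lipschitz property for large $X$, and by compactness in between.

Put $Q=\mathsf S(\Gamma_0)$ and $\Gamma_t=\Gamma_0-tQ$ for $0\le t\le t_0$. For small $\mathcal U$ we have $\Gamma_t\succeq\delta I/2$. By (C.3), $t_0\|\mathcal L_{\Gamma_0}\|<1$, and $Q$ is the unique maximizer of $\mathcal F_{t,\Gamma_t}$ for $t>0$. In particular $\Gamma_0\mapsto\Gamma_t$ is a diffeomorphism.

Give $\Gamma_0$ a smooth density compactly supported in $\mathcal U$. Then $\Gamma_t$ also has a smooth compactly supported density, with bounds uniform in $t$. Let $\mathbb A$ denote expectation under $P'$ in $\mathcal E(t,\Gamma_t)$, averaged over $\Gamma_0$. With the notation of (A5), put
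$$\dot\mu=\mu'-\mu,\qquad\bar x=(x-\mathbf m)/\sqrt n,\qquad\varrho=\langle\bar x^1,\bar x^2\rangle,$$
where $x^1,x^2$ are two replicas. Define
$$e_1^2=|R(\mathbf m,\mathbf m)-Q|^2+(\mu^{\otimes2}+\mu'^{\otimes2})|\varrho|+1/n,$$
$$D=n|\dot\mu(\bar x\otimes\bar x)|^2+n(\mu^{\otimes2}+\mu'^{\otimes2})|\varrho|^3,\qquad e_2=e_1(1+|\Delta|)+\sqrt D.$$
We claim that, uniformly in $t$ and also with one node removed,
$$\mathbb A|\Delta|^2=O(1),\qquad\mathbb Ae_2^2\to0.\tag{C.4}$$

*A second moment bound.* Let $\bar L$ be the likelihood ratio when $z^{(1)}$ is also observed. The two laws of $z^{(1)}$ have bounded $\chi^2$ divergence. Given $z^{(1)}$, the null is a single Gaussian law. Under $P'$, position $i$ differs from its null value by $O(n^{-1/2}+1_{i\in S})$, where $S$ is the set of changed nodes. The Gaussian second moment formula gives
$$E\bar L^2\le C\sup_{z^{(1)}}E\exp\big\{C|S\cap S'|+C(|S|^2+|S'|^2)/n\big\}\le C',$$
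where $S'$ is a conditionally independent copy of $S$.

For the last inequality, each node lies in $S\cap S'$ with probability $O(1/n)$, and $P(|S|=j)\le(C\sqrt n/j)^j$. For any fixed $C_1$, we have $\log(j/(C\sqrt n))\ge C_1j/n+1$ on $C_2\sqrt n\le j\le n$ once $C_2$ and $n$ are large, by concavity. Thus $\mathrm{KL}(P'\|P)$ is bounded, uniformly on compact sets of $(t,\Gamma)$.

*Concentration.* Under $P$, two posterior draws have the joint law of $(x^1,x^0)$. By Lemma 7(b) and compactness, the events $|\varrho|>\eta$ and $|R(\mathbf m,\mathbf m)-Q|>\eta$ are uniformly rare. By Cauchy–Schwarz they remain rare when the data follow $P'$.

They also remain rare when the replicas are drawn from $\mu'$. Indeed, the density of $\mu'$ relative to $\mu$ on $z^{(1)}$ is $\bar L/L$, and $P'(\bar L/L>M)=O(M^{-1/2})$. Moreover $|S|>\eta n$ is rare. Hence $e_1>\eta$ is rare for every $\eta>0$.

*Integration.* Integrate the identities of (A5) in the direction $I$ against the density of $\Gamma_t$. The first two give $\mathbb A|\Delta|^2=O(1)$ and $\mathbb A|\mathsf V'|^2=O(n)$. Integrate the third by parts, and use $|\mathsf V|^2=n^2\mu^{\otimes2}\varrho^2\le Cn^2e_1^2$. This gives
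$$\mathbb A|\mathsf V'-\mathsf V|^2\le O(1)+Cn\,\mathbb A(e_1|\Delta|^2)=o(n).$$

Now $n\dot\mu(\bar x\otimes\bar x)=\mathsf V'-\mathsf V+\Delta\Delta^T$ and $|\Delta|^2\le ne_1^2$. So the first term of $D$ has average $o(1)$. For every $\eta$, the second has average at most
$$\eta\,n^{-1}\mathbb A\big(|\mathsf V|^2+|\mathsf V'+\Delta\Delta^T|^2\big)+o(1)=O(\eta)+o(1).$$
This proves (C.4).

### C.4 A self-consistent equation

Put $A=n^{-1/2}\sum_i[\mathbf m_i\Delta_i^T]$. In the channel $\Gamma_0$, define
$$\mathcal M(X)=[E\,\mathsf CX\mathsf C-E\,mm^TX^T\mathsf C].$$
We show that
$$\mathbb A\,|A-t\mathcal MA-b(\Gamma_0)|^2\to0.\tag{C.5}$$

Remove node $n$, and mark quantities of the smaller system by $\circ$. In the proof of (C.5), $\mu,\mu',\bar x,e_1,e_2,D$ also refer to that system. If node $n$ has position $\mathsf a$, its observations $y$ are normal with identity covariance and bounded mean
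$$\mathsf u(\mathsf a,x)=\big((\sqrt{t/n}\,\langle\mathsf a_v,x_{jv}\rangle)_{j,v},\ \Gamma_t^{1/2}\mathsf a\big).$$
Their likelihood ratio against pure noise has the Hermite expansion
$$\Lambda(\mathsf a,x)=\sum_j\langle\mathrm{He}_j(y),\mathsf u^{\otimes j}\rangle/j!.$$
Let $\bar\Lambda=\Lambda(\mathsf a,\mathbf m^\circ)$, and let $\dot\Lambda$ be the derivative in $x$ at $\mathbf m^\circ$ in the direction $\sqrt n\,\Delta^\circ$.

Write $O_*(\cdot)$ for a bound in every fixed $L^r$ norm under standard normal $y$. Hypercontractivity gives $\|\langle\mathrm{He}_j,T\rangle\|_r\le C_r^j\sqrt{j!}\,|T|$, also for vector-valued $T$.

Now $\mathsf u$ equals $\mathsf u(\mathsf a,\mathbf m^\circ)$ plus a bounded linear function of $\bar x$. Collect terms by their number $l$ of factors $\bar x$. The identity $|\mu(\bar x^{\otimes l})|^2=\mu^{\otimes2}\varrho^l$, and the same identity for $\mu'$, give
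$$|\mu(\bar x^{\otimes l})|+|\mu'(\bar x^{\otimes l})|\le C^le_1\quad(l\ge1),\qquad\sqrt n\,|\dot\mu(\bar x^{\otimes l})|\le C^l\sqrt D\quad(l\ge2).$$
Summing the series yields
$$\mu(\Lambda)=\bar\Lambda+O_*(e_1),\qquad\mu(\bar x\Lambda)=O_*(e_1),$$
$$\sqrt n\,\dot\mu(\Lambda)=\dot\Lambda+O_*(\sqrt D),\qquad\sqrt n\,\dot\mu(\bar x\Lambda)=\Delta^\circ\bar\Lambda+O_*(\sqrt D).$$
The first line also holds for $\mu'$, and after one or two termwise derivatives in $\mathsf a$.

Let $N_\phi=(\Pi_n\otimes\mu)(\phi\Lambda)$ and $N'_\phi=(\Pi'_n\otimes\mu')(\phi\Lambda)$. For $\phi\in\{1,\mathsf a\}$ we obtain
$$N_\phi,\,N'_\phi=\Pi(\phi\bar\Lambda)+O_*(e_1),\qquad\sqrt n(N'_\phi-N_\phi)=\dot\Pi(\phi\bar\Lambda)+\Pi(\phi\dot\Lambda)+O_*(e_2).$$
Likewise $N_{\bar x}=O_*(e_1)$ and $\sqrt n(N'_{\bar x}-N_{\bar x})=\Delta^\circ\Pi(\bar\Lambda)+O_*(e_2)$.

The posterior means in the full system are $N_\phi/N_1$ and $N'_\phi/N'_1$. By Jensen, the denominators have bounded positive and negative moments. Taking quotients gives
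$$A=A^\circ+O_*(e_2),\qquad\mathbf m_n=m(h)+O_*(e_1),$$
$$\sqrt n\,\Delta_n=\nabla s_{\hat\Gamma}(h)+E\big[(\mathsf a-m(h))\,\dot\Lambda/\bar\Lambda\ \big|\ y\big]+O_*(e_2).$$
The right-hand sides refer to the channel $y=\mathsf u(\mathsf a,\mathbf m^\circ)+\zeta$ with $\mathsf a\sim\Pi$. Its sufficient statistic $h$ is that of Section 3, with
$$\hat\Gamma=\Gamma_t+tR(\mathbf m^\circ,\mathbf m^\circ)=\Gamma_0+O(e_1).$$

In this channel $\dot\Lambda/\bar\Lambda=\sqrt t\sum_{j,v}\zeta_{jv}\langle\mathsf a_v,\Delta^\circ_{jv}\rangle$. Integration by parts turns this factor into differentiation in $h$ along $tA^\circ\mathsf a$. Thus
$$[E\,m(\mathsf a-m)^T\dot\Lambda/\bar\Lambda]=t[E\,\mathsf CA^\circ\mathsf a(\mathsf a-m)^T-E\,m(\mathsf CA^\circ\mathsf a)^T]=t\mathcal MA^\circ+O(e_2).$$
The conditional density of $y$ under $P'$ is $N'_1$. Hence
$$E'\big(\sqrt n\,[\mathbf m_n\Delta_n^T]\ \big|\ \text{smaller system}\big)=b(\Gamma_0)+t\mathcal MA^\circ+O(e_2).$$

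Put $\mathcal R(A)=A-t\mathcal MA-b(\Gamma_0)$. By exchangeability of the nodes,
$$E'\langle\mathcal R(A),A\rangle=E'\langle\mathcal R(A),\sqrt n\,[\mathbf m_n\Delta_n^T]\rangle.$$
Replace $A$ by $A^\circ$ on both sides and condition on the smaller system. This gives
$$E'|\mathcal R(A^\circ)|^2\le C\,E'\{e_2(1+|\Delta^\circ|+e_2)\}.$$
Now (C.4) proves (C.5).

*The map $I-t\mathcal M$ is invertible.* The bilinear form $\mathfrak b(X,X')=\operatorname{tr}\{X'(X-t\mathcal MX)\}$ on $\mathcal B$ is symmetric. For symmetric $X\ne0$,
$$\mathfrak b(X,X)\ge|X|^2-t\langle X,\mathcal L_{\Gamma_0}X\rangle>0.$$

Next let $X=\Gamma_0\Theta$, with $\Theta\in\mathcal B$ antisymmetric and nonzero. Put $\omega=\langle h-\Gamma_0x,\Theta x\rangle$ and $\bar\omega=E[\omega\mid h]$. Integration by parts gives $E\omega\phi=E\langle\nabla_h\phi,Xx\rangle$, and $\nabla\bar\omega=\Theta m+E[(x-m)\omega\mid h]$. Therefore
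$$0\le E\bar\omega^2=E\langle\Theta m,Xm\rangle+E\,\omega\langle x-m,Xm\rangle=\operatorname{tr}(\Theta^T\Gamma_0\Theta Q)+\operatorname{tr}(X\mathcal MX).$$
Since $\operatorname{tr}X^2=-\operatorname{tr}(\Theta^T\Gamma_0\Theta\Gamma_0)$, we get
$$\mathfrak b(X,X)\le-\operatorname{tr}(\Theta^T\Gamma_0\Theta\,\Gamma_t)<0.$$
The form is positive definite on one subspace and negative definite on another of complementary dimension. It is therefore nondegenerate.

With (C.5), this yields
$$\limsup_n\ \sup_t\ \mathbb A|A|^2\le C_*\sup_{\mathcal U}|b|^2,\tag{C.6}$$
where $C_*$ stays bounded as $\mathcal U$ shrinks.

### C.5 Proof of Lemma 8

By (A5),
$$\frac d{dt}\mathcal D(t,\Gamma_t)=\frac12E'\Big[Lf''(L)\Big\{\frac1n\sum_v\sum_{i<j}\big(\dot\mu\langle x_{iv},x_{jv}\rangle\big)^2-\sum_i\Delta_i^TQ\Delta_i\Big\}\Big].$$
We have
$$\dot\mu\langle x_{iv},x_{jv}\rangle=\langle\mathbf m_{iv},\Delta_{jv}\rangle+\langle\Delta_{iv},\mathbf m_{jv}\rangle+n\dot\mu\langle\bar x_{iv},\bar x_{jv}\rangle$$
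and
$$\frac1{2n}\sum_{v,i,j}\big(\langle\mathbf m_{iv},\Delta_{jv}\rangle+\langle\Delta_{iv},\mathbf m_{jv}\rangle\big)^2=\sum_i\Delta_i^TR(\mathbf m,\mathbf m)\Delta_i+\operatorname{tr}A^2.$$
So the expression in braces is at most $|A|^2+C(e_2|\Delta|+e_2^2)$.

Integrate over $t$ and average over $\Gamma_0$. Data processing gives $\mathcal D(t_0,0)\le\mathcal D(t_0,\Gamma_{t_0})$. By (C.2), (C.4) and (C.6),
$$\limsup_nEf(L_n)\le\sup_{\Gamma_0\in\mathcal U}\lim_n\mathcal D(0,\Gamma_0)+CC_*\sup_{\mathcal U}|b|^2.$$
At $t=0$ the observations are i.i.d. So $\log L$ converges in law to $N(-\frac12Es_{\Gamma_0}^2,\,Es_{\Gamma_0}^2)$, and $L$ has bounded second moment. Shrinking $\mathcal U$ to $\Gamma_*$ and using (C.1) completes the proof. ∎

## Appendix D. Proofs for the test statistic

Here $\theta$ is regular with $\Omega\succ0$. Nearby parameters share this property, with nearby maximizers, because the potential is strictly concave near $\Omega$. We condition on the random splits, in which label frequencies converge to $\pi$. Put $\xi=Y-EY$. Then $E\xi^2=1+o(1)$ and $|\xi|=o(\sqrt n)$, uniformly over edges.

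### D.1 Proof of Lemma 2

Let $\mu$ be the posterior of $\mathcal E(1,0)$, evaluated at the matrices $Y^{(v)}$. Call $(x^1,x^2)$ *bad* if $R(x^1,x)$ or $R(x^1,x^2)$ is farther than $\eta$ from $\Omega G$.

For Gaussian data, drawing a bad pair is rare by Lemma 7(c). Conditioning on the label frequencies costs a factor $e^{o(n)}$, so this also holds for our fixed $x$. Hence $E\log\mu^{\otimes2}(\text{bad})\le-c_1n$ for some $c_1>0$.

This logarithm is a difference of two log-partition functions. Changing the Gaussian means to those of $Y$ alters each by $o(n)$. Lindeberg replacement of the noise, as in Krzakala, Xu and Zdeborová (2016), alters their expectations by at most
$$C\sum_{\text{edges}}\big(n^{-1}|E\xi^2-1|+n^{-3/2}(1+E|\xi|^3)\big)=o(n).$$
Their variances are $O(n)$ by Efron–Stein. So $\mu^{\otimes2}(\text{bad})\to0$ in probability for the actual data.

Draw a large fixed number of samples from $\mu$. Color each pair $s<s'$ by the element $U\in G$ with $R(x^s,x^{s'})\approx\Omega U$. By Ramsey's theorem there is a large monochromatic set. Let $w$ be its average.

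The averages $w',w''$ of the first and second halves of this set satisfy $R(w',w'')\approx\Omega U$ and $|w'|^2/n\approx|w''|^2/n\approx\operatorname{tr}(\Omega U)$. Cauchy–Schwarz for $w'$ and $Uw''$ gives $\operatorname{tr}\Omega\le\operatorname{tr}(\Omega U)$ up to a small error. This forces $U=I$, so $R(w,w)\approx\Omega$.

It follows that any two averages of at least $k$ members have squared distance $O(1/k+\eta)n$. Classify the members by the point of $\Omega G$ nearest to $R(x^s,x)$. For a constant $k=k(\theta)$ and small $\eta$, only one class can have $k$ or more members. So $R(w,x)$ is close to $\Omega G$. ∎

### D.2 Sums over trees

A *shape* $\tau$ is a finite rooted tree with vertices labelled in $[K]$ and edges colored in $\{1,2\}$. Let $|\tau|$ be its number of vertices, $\pi^\tau$ the product of $\pi$ over its labels, and $\operatorname{aut}\tau$ its number of automorphisms.

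For an edge-colored tree $T$ on the nodes, put $\xi_T=\prod_{e\in T}n^{-1/2}\xi_e$, where the color of $e$ selects the network. Let $Z_\tau(i)$ be the sum of $\xi_T$ over injective embeddings of $\tau$ that send the root to $i$ and respect $z^{(1)}$. A superscript $V$ restricts the other vertices to $V$.

**Lemma 9.** (a) The variables $Z_\tau(i)$ have bounded moments. They are orthogonal for different shapes, and $n^{-1}\sum_iEZ_\tau(i)^2\to\pi^\tau\operatorname{aut}\tau$.

(b) For distinct $j_1,\dots,j_d$, the terms of $\prod_sZ_{\tau_s}(j_s)$ in which two trees meet have a sum with second moment $O(1/n)$.

(c) Consider $n^{-1/2}\sum_Ta_T\xi_T$, over trees of bounded size with at least one edge, with bounded deterministic coefficients. Its moments agree, up to $o(1)$, with those of a centered normal variable of the same variance.

*Proof.* Expand a moment. A nonzero term uses each of its $e$ distinct edges at least twice, so it is $O(n^{-e})$. If its union graph has $c$ components, it has at most $e+c$ vertices.

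In (a) there are at most $e$ free vertices, and distinct trees are orthogonal. In (b) we have $c\le d-1$, so there are at most $e-1$ free vertices.

In the $r$th moment in (c), every component contains at least two trees, and each pattern contributes $O(n^{c-r/2})$. Only pairings into identical trees survive, which is Wick's formula. ∎

Let $\iota_v$ be the projection of $\mathbb R^{2K}$ on its $v$th half.

**Lemma 10.** Let $V',V$ be disjoint, with $|V'|\asymp n$ and label frequencies in $V'$ tending to $\pi$. Let $w$ be bounded, supported on $V$, and independent of the edges that meet $V'$. Put $h_i=n^{-1/2}\sum_jY_{ij}w_j$. Suppose $\tau$ has root label $a$, joined to shapes $\tau_1,\dots,\tau_d$ by colors $v_1,\dots,v_d$. If $\phi$ is bounded with bounded derivatives, then
$$\frac1{|V'|}\sum_{i\in V'}\phi(h_i)Z^V_\tau(i)=\pi_a\,E\nabla^d\phi(\tilde h)[\iota_{v_1}b_1,\dots,\iota_{v_d}b_d]+o_P(1),$$
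where $\tilde h\sim N(R(w,x)p_a,R(w,w))$ and $b_s=n^{-1}\sum_jw_jZ^V_{\tau_s}(j)$.

*Proof.* Condition on $w$ and on the edges inside $V$. The summands are then independent, so by Lemma 9(a) we may replace them by their conditional means.

For distinct $j_s$, the expectation of $\phi(h_i)\prod_s\xi^{(v_s)}_{ij_s}$ is unchanged if $\phi(h_i)$ is replaced by its mixed difference in these $d$ variables. By Taylor's formula it equals
$$n^{-d/2}\big\{E\nabla^d\phi(h_i)[\iota_{v_1}w_{j_1},\dots,\iota_{v_d}w_{j_d}]+o(1)\big\},$$
uniformly. For unchanged nodes, Lyapunov's theorem replaces $h_i$ by $\tilde h$. The changed nodes are negligible. Lemma 9(b) then factorizes the sum over the branches. ∎

### D.3 The refined estimator is close to a sum over trees

Let $E_a$ refer to $h\sim N(\Omega p_a,\Omega)$. For $\tau$ as in Lemma 10, define recursively
$$\mathsf c_\phi(\tau)=E_a\nabla^d\phi(h)[\iota_{v_1}\mathsf c_m(\tau_1),\dots,\iota_{v_d}\mathsf c_m(\tau_d)].$$
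For $0<\rho\le1$ put
$$\Sigma_\rho=\sum_\tau\frac{\rho^{|\tau|}\pi^\tau}{\operatorname{aut}\tau}\,[\mathsf c_m(\tau)\mathsf c_m(\tau)^T].$$

Given the label, let $h,h'$ be jointly normal copies with cross-covariance $\Sigma$, where $0\preceq\Sigma\preceq\Omega$. Mehler's formula reads
$$E_a\phi(h)\phi'(h')=\sum_d\frac1{d!}\langle E_a\nabla^d\phi,\ \Sigma^{\otimes d}E_a\nabla^d\phi'\rangle.\tag{D.1}$$
So $\mathcal T(\Sigma)=[E\,m(h)m(h')^T]$ is increasing, and $\mathcal T(\Omega)=\Omega$. Induction on depth gives $\Sigma_\rho\preceq\Omega$ and $\Sigma_\rho=\rho\mathcal T(\Sigma_\rho)$.

The difference $\Omega^{\otimes d}-\Sigma^{\otimes d}$ is at most the sum of the $d$ tensor products with one factor $\Omega-\Sigma$ and all other factors $\Omega$. By (D.1), $\Omega-\mathcal T(\Sigma)\preceq\mathcal L_\Omega(\Omega-\Sigma)$. Hence
$$|\Omega-\Sigma_\rho|\le\frac{(1-\rho)|\Omega|}{1-\|\mathcal L_\Omega\|},\qquad\text{and in particular }\Sigma_1=\Omega.\tag{D.2}$$

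For a finite set $\mathcal S$ of shapes, put $\tilde w_i=\sum_{\tau\in\mathcal S}\mathsf c_m(\tau)Z_\tau(i)/\operatorname{aut}\tau$.

**Lemma 11.** Let $\eta>0$, and let $\mathcal S$ be large enough. Step 1 can be tuned so that, with probability tending to one, $\hat w=Uw$ for some $U\in G$, where $|w_i|\le\max_a|p_a|$ and
$$\limsup_nE\big\{|R(w,x)-\Omega|+n^{-1}|w-\tilde w|^2\big\}\le\eta.$$

*Proof.* Each pilot has $R(w^I,x)\approx U_I\Omega$, with $U_I$ determined by that pilot and the labels. By the law of large numbers, the average over anchors $i$ of
$$n^{-1}\sum_{j\ne j'}\big[Y_{ij}w_j^I\,(Y_{ij'}w_{j'}^{I'})^T\big]$$
is close to $U_I\Omega[Exx^T]\Omega U_{I'}^T$. The middle matrix is nonsingular and commutes with $G$, so this identifies $U_IU_{I'}^T$. This is the alignment used in Step 1. Since $m(Uh)=Um(h)$, the output is $Uw$, where $w$ is obtained by running (4.1) from the vectors $U_I^{-1}w^I$.

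Take $k$ larger than all depths in $\mathcal S$. Write $\approx$ for differences that vanish in probability, uniformly in $I$, when first $n\to\infty$ and then $M\to\infty$ with the pilot error tending to zero. Downward induction on $|I|$ with Lemma 10 gives
$$R(w^I,x)\approx\Omega\approx R(w^I,w^I),\qquad n^{-1}\sum_iw_i^IZ_\tau(i)\approx\pi^\tau\mathsf c_m(\tau),$$
the latter for each shape of depth less than $k-|I|$. Here we use $\mathsf S(\Omega)=\Omega$, and that excluding $k$ cells changes $Z_\tau(i)$ by $O(\sqrt{k/M})$ in $L^2$. Bounded moments allow the averaging over cells.

Expanding the square and using Lemma 9(a), $E\,n^{-1}|w-\tilde w|^2$ tends to
$$\operatorname{tr}\Omega-\sum_{\tau\in\mathcal S}\pi^\tau|\mathsf c_m(\tau)|^2/\operatorname{aut}\tau.$$
By (D.2), this is small for large $\mathcal S$. ∎

### D.4 Proof of Theorem 3

*Choice of $\psi$.* Project the convex hull in Definition 3.2 on $\mathcal N^\perp$, and let $\kappa\psi_*$ be the point of least norm in the image. It is unique, hence $G$-invariant. The nearest-point inequality gives $\int\psi_*\varphi_{ab}\ge\kappa$ for $a\ne b$.

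Polynomials are dense in $L^2(\bar\varphi)$. So those lying in $\mathcal N^\perp$, which has finite codimension, are dense there. Approximate $\psi_*$, average over $G$, normalize, and substitute $\Omega^{-1/2}h$. This gives an admissible $\psi$ with $F(\Omega p_{ab})\ge\kappa-\varepsilon$ for $a\neq b$.

*Removing the nuisance parameters.* Fix a large $J$, and mark the objects of $\theta_{\sqrt{1-1/J}}$ by $J$. Let $F_J$ be $F_\nu$ at $\nu_a=\Omega_Jp^J_a$. Let $\psi_J$ be the polynomial whose convolution with $N(0,\Omega_J)$ is $F_J$. As $J\to\infty$, $F_J\to F$ and $\psi_J\to\psi$.

The contribution of a fold to (4.3) is invariant under $G$. So we may use $w$ from Lemma 11 in place of $\hat w^{(j)}$.

Condition on everything outside $V_j$. For a node $i\in V_j$ with labels $(a,b)$, the vector $\nu(i)=\sum_lEy_{il}$ depends only on $(a,b)$. Call it $\nu_{ab}$. By Lemma 11 it is close to $\Omega_Jp^J_{ab}$. Since $|Ey_{il}|=O(1/n)$, expansion around the means gives
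$$n^{-1/2}\sum_{i\in V_j}\widehat H(i)=n^{-1/2}\sum_{i\in V_j}H(\nu(i))+\Xi_j(H)+o_P(1),$$
where, with $\tilde y=y-Ey$,
$$\Xi_j(H)=n^{-1/2}\sum_{i\in V_j}\sum_{d\ge1}\frac1{d!}\sum_{\text{distinct}}\nabla^dH(\nu(i))[\tilde y_{il_1},\dots,\tilde y_{il_d}].$$
This is linear in $H$ and has bounded variance.

The Jacobian of (4.2) is invertible by the choice of $\mathcal H$. As $d_n=O(\sqrt n)$, we get $\hat\nu_a=\nu_{aa}+O_P(n^{-1/2})$. The polynomial $F_{\hat\nu}$ vanishes to second order at $\hat\nu_a$, so $F_{\hat\nu}(\nu_{aa})=O_P(1/n)$. Unchanged nodes thus contribute no drift.

Consequently $T_n-\delta_n-\sum_j\Xi_j(F_J)\to0$ in probability, as $n\to\infty$, then $\eta\to0$, then $J\to\infty$.

*Normality.* In $\Xi_j(F_J)$, replace $\nu(i)$ by $\Omega_Jp^J_{z_i^{(1)}}$ and $w$ by $\tilde w$. The multilinear terms are conditionally orthogonal. By Lemma 11, the conditional variance of the error therefore vanishes in probability as $n\to\infty$ and $\eta\to0$. By Lemma 9(b), what remains is, up to $o_P(1)$,
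$$n^{-1/2}\sum_{i\in V_j}\sum_T\mathsf c_{\psi_J}(T,i)\,\xi_T.$$
Here $\xi_T$ is normalized with $N$. The sum is over trees rooted at $i$ with at least one edge, whose other vertices lie outside $V_j$ and whose branches have shapes in $\mathcal S$. By Lemma 9(c), the total over $j$ is asymptotically normal.

*Variance.* Let $n\to\infty$, and then let $\mathcal S$ exhaust all shapes. By (D.1) and (D.2), the variances of the folds add up to $E\psi_J^2$, which tends to one as $J\to\infty$.

The covariance of folds $j\ne j'$ comes from trees with exactly one vertex $i$ in $V_j$ and exactly one vertex $i'$ in $V_{j'}$. The series converges absolutely by Cauchy–Schwarz. The other vertices range over $\rho N$ nodes, where $\rho=(J-2)/(J-1)$.

Group the trees by the length $r$ and the colors $v_1,\dots,v_r$ of the path from $i$ to $i'$. By (D.1), summing the side branches at the path vertices produces independent pairs $(h_s,h'_s)$, $0\le s\le r$, with cross-covariance $\Sigma_\rho$. The counting factor over all ordered pairs of folds is $J(J-1)(n/J)^2/(nN)\to1$. So paths of length $r$ contribute $\rho^{r-1}$ times
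$$\sum_{v_1,\dots,v_r}E\Big[\nabla\psi_J(h_0)^T\iota_{v_1}\mathsf C(h_1)\cdots\mathsf C(h_{r-1})\iota_{v_r}m(h_r)\cdot\nabla\psi_J(h'_r)^T\iota_{v_r}\mathsf C(h'_{r-1})\cdots\mathsf C(h'_1)\iota_{v_1}m(h'_0)\Big].$$
This equals $\operatorname{tr}\{X\,\tilde{\mathcal L}^{\,r-1}(X)\}$, where
$$X=[E\,m(h')\nabla\psi_J(h)^T],\qquad\tilde{\mathcal L}(X)=[E\,\mathsf C(h)X\mathsf C(h')].$$

As $J\to\infty$, (D.2) gives $h-h'\to0$ in $L^2$. Hence $\|\tilde{\mathcal L}\|\to\|\mathcal L_\Omega\|<1$, and
$$X\to[E\,x\,\nabla\psi(h)^T]=\sum_a\pi_a[p_a\nabla F(\Omega p_a)^T]=0.$$
The total covariance is at most $|X|^2/(1-\|\tilde{\mathcal L}\|)$ in absolute value, which tends to zero. Choosing first $J$ and then $\eta$ proves the theorem. ∎

**Lower bound in Theorem 4.** If $\kappa>0$, take $\ell_0>\ell$, reject when $T_n>z_{\alpha-\varepsilon}$, and let $\varepsilon\to0$. If $\kappa=0$, reject with probability $\alpha$. ∎

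## Appendix E. Proofs of Corollary 5 and Theorem 6

**Proof of Corollary 5.** In the basis $(e_1\pm e_2)/\sqrt2$, the $v$th half of $x$ is $\lambda_v^{1/4}(1,\epsilon)$, with $\epsilon$ a uniform sign. So every fixed point of $\mathsf S$ has blocks $\sqrt{\lambda_v}\operatorname{diag}(1,q)$. Along this family the potential has derivative $\frac\lambda2\{\mathsf s(\lambda q)-q\}$, where
$$\mathsf s(\gamma)=E\tanh(\gamma+\sqrt\gamma\,\zeta).$$
The function $\mathsf s$ is increasing and strictly concave, with $\mathsf s(0)=0$ and $\mathsf s'(0)=1$ (Deshpande, Abbe and Montanari, 2017). Thus the largest root is the unique maximizer, and it is positive exactly when $\lambda>1$. In that case $\mathcal L_\Omega$ has rank one and norm $\lambda\mathsf s'(\lambda q)<1$.

By symmetry, equal weights on the two kinds of change are least favorable. Their density ratio is $\cosh(u_1-u_2)/\cosh(u_1+u_2)$. Nuisance scores that are odd in $(u_1,u_2)$, or that involve the two uninformative coordinates, are orthogonal to all even functions of $(u_1,u_2)$. The remaining ones are those displayed.

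If $\lambda_1=\lambda_2$, then $u_1-u_2\sim N(0,\gamma)$ is independent of $u=u_1+u_2$. The ratio has second moment $(1-q)(1+e^{2\gamma})/2$. It is orthogonal to $(u_1-u_2)\tanh u$. Its inner product with $u\tanh u-\gamma$ is $-\gamma E\tanh^2(\sqrt\gamma\,\zeta)$, because $u\sim N(0,\gamma)$ for a changed node. This proves (5.1). The growth of $\kappa$ follows from $1-q=e^{-\gamma/2}E\operatorname{sech}(\sqrt\gamma\,\zeta)$. ∎

**Proof of Theorem 6.** Only the pilot needs attention, for the given parameter and for slightly smaller multiples of its block matrices.

We use the following bound (Benaych-Georges, Bordenave and Knowles, 2020). Let a symmetric matrix $H$ have independent centered entries above the diagonal, with variance at most $(1+o(1))/n$ and size $o(1/\sqrt{\log n})$. Then $\|H\|\le2+o_P(1)$.

(a) Let $\epsilon\in\{\pm1\}^n$ encode $z^{(1)}$. Up to $o(1)$ in operator norm,
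$$\bar Y=\sum_v\sqrt{\lambda_v/\lambda}\,\big(n^{-1/2}Y^{(v)}-\sqrt{\lambda_v}\,\mathbf 1\mathbf 1^T/n\big)=\sqrt\lambda\,\epsilon\epsilon^T/n+H.$$
The counting in Lemma 9 shows that $\epsilon^TH^k\epsilon/n$ converges to the semicircle moments. The rank-one resolvent identity then shows that the top eigenvector $u$, scaled so that $|u|^2=n$, satisfies $|\langle u,\epsilon\rangle|/n\to r_0=\sqrt{1-1/\lambda}$.

Clip $u$ at a large constant, which changes this overlap arbitrarily little. Multiply the clipped vector $u'$ by $r_0n/|u'|^2$. Up to sign, the result $\bar w$ satisfies $\langle\bar w,\epsilon\rangle/n\approx|\bar w|^2/n\ge r_0^2$.

Run the recursion (4.1) from such vectors, with the update $\tanh(\sqrt\lambda\sum_j\bar Y_{ij}\bar w_j)$ and with signs aligned by the anchors. By the argument of Lemma 10 with $d=0$, each step sends the common value $q'$ of these two quantities to $\mathsf s(\lambda q')$, up to a small error. The iterates converge to $q$. So after a fixed number of steps, $w_{iv}=\lambda_v^{1/4}(1,\bar w_i)$ is a pilot.

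(b) Let $\Sigma_0=[Exx^T]$ at $c=1$. For $\theta_c$, the function $\Psi(\Gamma)$ equals $\frac c2\langle\Gamma,\Sigma_0\rangle$ minus a mutual information in $[0,\log K]$. So all maximizers lie within $2\sqrt{\log K}$ of $c\Sigma_0$.

Let $\Gamma,R,S$ lie within $\eta c$ of $c\Sigma_0$, for a small fixed $\eta$, and let $h\sim N(Rx,S)$. The posterior log-odds of the true label, computed with $\Gamma$, have mean at least $c_1c^2$ and standard deviation $O(c)$. Thus $m(h)-x$ and the derivatives of $m$ are exponentially small in $c^2$, in every fixed moment.

For large $c$ this has two consequences. First, $\|\mathcal L_\Gamma\|<1$ on this ball, so $\theta_c$ is regular with $\Omega\succ0$. Second, with $\Gamma=\Omega$, the map $(R,S)\mapsto([E\,mx^T],[E\,mm^T])$ contracts this region into itself, with fixed point $(\Omega,\Omega)$.

The matrix $n^{-1/2}Y^{(1)}$ has $K$ signal eigenvalues of order $c$ and noise of bounded norm. By Davis–Kahan and approximate $k$-means, spectral clustering misclassifies a fraction $O(c^{-2})$ of the nodes (Lei and Rinaldo, 2015). For large $c$, matching the empirical proportions and block means to $\theta_c$ names the clusters correctly up to $G$.

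The positions of the estimated labels therefore have $(R(w,x),R(w,w))$ in the region above. By Lemma 10, a fixed number of steps of (4.1) turns them into a pilot. ∎

## References

Barbier, J. and Macris, N. (2019). The adaptive interpolation method. *Probab. Theory Related Fields* 174.

Bayati, M., Lelarge, M. and Montanari, A. (2015). Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.* 25.

Benaych-Georges, F., Bordenave, C. and Knowles, A. (2020). Spectral radii of sparse random matrices. *Ann. Inst. H. Poincaré Probab. Statist.* 56.

Bickel, P., Choi, D., Chang, X. and Zhang, H. (2013). Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. *Ann. Statist.* 41.

Brahma, R., Agterberg, J. and Chen, Y. (2026). Two-sample hypothesis testing for subspace equality in network data. arXiv:2606.06482.

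Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Deshpande, Y., Abbe, E. and Montanari, A. (2017). Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference* 6.

El Alaoui, A. and Krzakala, F. (2018). Estimation in the spiked Wigner model: a short proof of the replica formula. *Proc. IEEE ISIT*.

El Alaoui, A., Krzakala, F. and Jordan, M. (2020). Fundamental limits of detection in the spiked Wigner model. *Ann. Statist.* 48.

Gangrade, A., Venkatesh, P., Nazer, B. and Saligrama, V. (2018). Testing changes in communities for the stochastic block model. arXiv:1812.00769.

Gao, C. and Ma, Z. (2019). Testing equivalence of clustering. arXiv:1910.12797.

Guerra, F. (2003). Broken replica symmetry bounds in the mean field spin glass model. *Comm. Math. Phys.* 233.

Jin, J., Ke, Z. T., Luo, S. and Ma, Y. (2024). Optimal network pairwise comparison. arXiv:2408.06987.

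Kotekal, S. (2021). Statistical limits of sparse mixture detection. arXiv:2104.02507.

Krzakala, F., Xu, J. and Zdeborová, L. (2016). Mutual information in rank-one matrix estimation. *Proc. IEEE ITW*.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.

Lelarge, M. and Miolane, L. (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields* 173.

Li, Y. and Li, H. (2018). Two-sample test of community memberships of weighted stochastic block models. arXiv:1811.12593.

Mayya, V. and Reeves, G. (2019). Mutual information in community detection with covariate information and correlated networks. *Proc. Allerton Conference*.

Payaró, M. and Palomar, D. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory* 55.

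Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.* 2.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses, Vol. I*. Springer.

Zhong, X., Su, C. and Fan, Z. (2022). Empirical Bayes PCA in high dimensions. *J. R. Stat. Soc. Ser. B* 84.
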